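# Universality of a Multi-rate Variational Attitude Estimator under Fast Rigid Body Motion and Small Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit multi-rate attitude filter of Bhatt, Sanyal and Sukumar is studied with noise-free measurements, and the error dynamics that the motion of the body can impose on it are characterized. The weight matrix in Wahba's cost is constant with distinct eigenvalues, the dissipation and inertia gains satisfy $l\le m/3$, and the body may turn at up to $2.6\arccos\frac{m-l}{m+l}$ radians per gyro sample. The correction gain $k_p$ is small, and the motion is periodic with period $O(1/k_p)$. It is shown that the attitude errors can be made to follow a smooth isotopy of $\mathrm{SO}(3)$, to any accuracy in any $C^r$ norm and up to a change of time, if and only if the isotopy fixes the four critical points of Wahba's cost and its Jacobians at these points have product one. The speed requirement is optimal within the factor $2.6$. Consequently, for every sufficiently small $k_p$, a suitable periodic motion drives the error from almost every initial state into a prescribed neighborhood of any prescribed rotation and keeps it there. Another periodic motion produces a hyperbolic strange attractor.

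## 1. Introduction

Attitude estimators for aerial and space vehicles combine a rate gyro with measurements of known inertial directions. The gyro accounts for the motion of the body, and the directions remove the remaining error. With perfect sensors, one therefore expects the motion to have little influence on where the error goes. This article determines how large that influence can be for one discrete-time estimator.

The complementary filter of Mahony, Hamel and Pflimlin [13] corrects its estimate along the gradient of Wahba's cost. Izadi and Sanyal [9] obtained a second-order estimator from the Lagrange-d'Alembert principle. Zlotnik and Forbes [18] pass the gradient through a linear system in such a way that the error equations are independent of the motion. For multi-rate measurements, Wang and Tayebi [17] give hybrid observers with almost global and global stability. Bhatt, Sanyal and Sukumar [5, 6] proposed an explicit discrete-time filter, and they state almost global stability without a restriction on the motion. Their argument merges two exponentials that need not commute, and then uses a first-order expansion whose limitations are noted in [5]. The exact error equations depend on the motion.

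It is classical in adaptive control that phase lag can reverse a slow gradient update; see Kokotović, Riedle and Praly [12], and [4] for averaging in discrete time. It is also known that time dependence can defeat the avoidance of unstable equilibria [15, Remark 2.7]. These results suggest that stability can be lost, but do not describe what may replace it. We ask: *which error dynamics can be produced in the filter of [5] by moving the body?*

Theorem 5.1 answers this question for small correction gain and periods $O(1/k_p)$, when $l\le m/3$ and sufficiently fast motion is allowed. The only constraints are the four critical points of Wahba's cost and one scalar conservation law. A single motion, chosen without knowledge of the estimate, acts on all initial errors at once. Under the same assumptions, Theorems 6.1 and 6.2 give conclusions on an infinite time horizon. An almost globally attracting solution can be placed near any attitude error, and chaotic attractors occur.

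The passage from Lie brackets to approximation of diffeomorphisms is a known method; see Agrachev and Caponigro [1] and Agrachev and Sarychev [2]. The work here lies in showing that body motions supply enough vector fields, and in identifying the Lie algebra they generate. For the latter we use a bracket identity and a module argument of Kaliman and Kutzschebauch [10]. A related finite generation theorem, for different vector fields on $\mathrm{SL}_2(\mathbb C)$, is due to Andrist [3].

Section 2 derives the exact error equations and formulates the problem. Section 3 shows that the motion acts as an adjustable matrix gain. Section 4 computes the resulting Lie algebra. Section 5 proves the characterization, Section 6 constructs attractors, and Section 7 concludes.

## 2. Problem formulation and Notation

### 2.1. Notation and Preliminaries

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. Let $a^\times$ be the cross-product matrix of $a$, and let $\operatorname{vex}$ be the inverse of $(\cdot)^\times$. We abbreviate $\exp(a^\times)$ to $e^a$. The derivative of the exponential gives
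$$
e^{a}e^{-a+b}=I+(J(a)b)^\times+O(|b|^2),\qquad J(a)=\int_0^1e^{ta}\,dt. \tag{1}
$$
The vector fields $L_b(Q)=e_b^\times Q$ form a frame on $\mathrm{SO}(3)$, with $[L_3,L_2]=L_1$ and its cyclic permutations.

As in the stability analysis of [5], the matrix $K=EWE^{T}$ formed from the inertial directions $E$ and the weights $W$ is constant and positive definite, with distinct eigenvalues. Choose the inertial frame so that
$$
K=\operatorname{diag}(d_1,d_2,d_3),\qquad 0<d_1<d_2<d_3,\qquad d:=\operatorname{tr}K.
$$
Wahba's cost is $\mathcal U(Q)=\operatorname{tr}(K-QK)$. Its derivatives $g_a=L_a\mathcal U$ form the vector
$$
g(Q)=\operatorname{vex}(QK-KQ^T)=
\begin{bmatrix}d_2Q_{32}-d_3Q_{23}\\ d_3Q_{13}-d_1Q_{31}\\ d_1Q_{21}-d_2Q_{12}\end{bmatrix}.
$$
We have $|g|\le d$ and $L_bg_a=H_{ab}$, where $H(Q)=\operatorname{tr}(QK)I-QK$.

If $g(Q)=0$, then $(QK)^2=K^2$. Thus $QK$ commutes with $K^2$ and is diagonal. The zeros of $g$, even in $\mathrm{SO}(3,\mathbb C)$, are therefore
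$$
C_Q=\{Q^0,Q^1,Q^2,Q^3\},\qquad Q^0=I,\quad Q^j=2e_je_j^T-I\quad(j=1,2,3).
$$
These are nondegenerate critical points of $\mathcal U$: one minimum, two saddles and one maximum [9]. Since $\sum_jQ^j=0$,
$$
\sum_{j=0}^3H(Q^j)=0. \tag{2}
$$

### 2.2. The multi-rate filter and its exact error equations

Fix the gyro sampling interval $h>0$. A *motion* is a sequence $(R_i,\Omega_i)_{i\in\mathbb Z}$ obeying the discrete kinematics of [5],
$$
R_{i+1}=R_ie^{a_i},\qquad a_i=\tfrac h2(\Omega_i+\Omega_{i+1}).
$$
Its *speed* is $h\sup_i|\Omega_i|$. It is *periodic* if both $R_i$ and $\Omega_i$ are periodic.

All measurements are exact. Directions may be sampled at any subset of the gyro instants that contains $i=0$. Between these instants they are propagated with the gyro, which reproduces $R_i^TE$ exactly. For every such schedule, the filter of [5, Theorem 5.1] is
$$
\begin{aligned}
\omega_{i+1}&=\frac{(m-l)\omega_i+k_ph\operatorname{vex}(R_i^TK\hat R_i-\hat R_i^TKR_i)}{m+l},\\
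\hat R_{i+1}&=\hat R_i\,e^{a_i-\frac h2(\omega_i+\omega_{i+1})}.
\end{aligned} \tag{3}
$$
**Throughout, $h,K,m,l$ are fixed and $0<l\le m/3$.** Set
$$
s=\frac l{m+l},\qquad \beta=1-2s\in[\tfrac12,1),\qquad \gamma_0=\arccos\beta\le\frac\pi3,\qquad \varepsilon=\frac{k_ph^2}{2l}.
$$
Let $Q_i=R_i\hat R_i^T$ be the attitude error, and put $v_i=-l(\omega_i+\omega_{i+1})/(k_ph)$. The vex term in (3) equals $-R_i^Tg(Q_i)$. Hence
$$
v_i=sR_i^Tg(Q_i)-\frac{l(1+\beta)}{k_ph}\,\omega_i,
$$
so $(Q_i,v_i)$ are global coordinates for the error state. In these coordinates, (3) becomes exactly
$$
\begin{aligned}
Q_{i+1}&=R_ie^{a_i}e^{-a_i-\varepsilon v_i}R_i^TQ_i,\\
v_{i+1}&=\beta v_i+sR_i^Tg(Q_i)+sR_{i+1}^Tg(Q_{i+1}).
\end{aligned} \tag{4}
$$
Since $|v_{i+1}|\le\beta|v_i|+(1-\beta)d$, every solution enters and then remains in
$$
\mathcal B=\mathrm{SO}(3)\times\{|v|\le2d\}.
$$

For small $\varepsilon$, each step of (4) is a diffeomorphism of $\mathrm{SO}(3)\times\mathbb R^3$. Indeed, $(Q_i,v_i)\mapsto(Q_{i+1},v_i)$ is a diffeomorphism. For fixed $Q_{i+1}$, the map $v_i\mapsto v_{i+1}$ differs from multiplication by $\beta$ by a map with global Lipschitz constant $O(\varepsilon)$.

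### 2.3. Realizable error dynamics

We regard $Q_i$ and $v_i$ as functions of the initial state $(Q_0,v_0)\in\mathcal B$, and write $\|\cdot\|_r$ for the $C^r$ norm on $\mathcal B$. Maps defined on $\mathrm{SO}(3)$ are regarded as functions of $Q_0$. An *isotopy* is a smooth family $(\Phi_t)_{0\le t\le1}$ of diffeomorphisms of $\mathrm{SO}(3)$ with $\Phi_0=\mathrm{id}$.

**Definition 2.1.** An isotopy is *realizable at speed* $\theta$ if, for every $r\ge1$ and $\delta>0$, there is $T>0$ with the following property. For every sufficiently small $k_p>0$, there are a motion of speed at most $\theta$ and period $N\le T/\varepsilon$, and numbers $0=t_0\le\dots\le t_N=1$ with gaps at most $\delta$, such that
$$
\|Q_i-\Phi_{t_i}\|_r\le\delta\qquad(0\le i\le N). \tag{5}
$$

**Definition 2.2.** An isotopy is *admissible* if, for all $t$,
$$
\Phi_t(Q^j)=Q^j\quad(j=0,1,2,3),\qquad \prod_{j=0}^3\det D\Phi_t(Q^j)=1. \tag{6}
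$$

## 3. Averaging of the Error Kinematics

### 3.1. The effective gain matrix

Let $c_0=s$ and $c_k=s(1+\beta)\beta^{k-1}$ for $k\ge1$. These positive numbers sum to one, and
$$
\sum_{k\ge0}c_kz^k=\frac{s(1+z)}{1-\beta z}. \tag{7}
$$
For a given motion, define
$$
X_i=\sum_{k\ge0}c_kR_{i-k}^T,\qquad M_i=R_iJ(a_i)X_i,\qquad w_i=v_i-X_ig(Q_i).
$$
Both $X_i$ and $M_i$ have operator norm at most one. The *effective gain* $\bar M$ of a periodic motion is the mean of $M_i$ over a period. To each $M\in\mathbb R^{3\times3}$ we associate the vector field
$$
Y_M(Q)=-(Mg(Q))^\times Q=-\sum_{a,b}M_{ba}\,g_aL_b .
$$
A body at rest has $\bar M=I$, and $Y_I$ is the negative gradient of Wahba's cost.

**Lemma 3.1.** *Fix $r,T,\theta$, a motion of speed at most $\theta$, and $N\le T/\varepsilon$ with $\varepsilon\le1$. Let $M(\tau)$ be piecewise constant with norm at most one, and let $\Psi_\tau$ be the flow of $Y_{M(\tau)}$. Suppose that*
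$$
\Big|\varepsilon\sum_{i=0}^{n-1}M_i-\int_0^{\varepsilon n}M(\tau)\,d\tau\Big|\le\eta\qquad(n\le N).
$$
*Then, for $n\le N$,*
$$
\|Q_n-\Psi_{\varepsilon n}\|_r\le C(\varepsilon+\eta),\qquad \|w_n\|_r\le C(\varepsilon+\beta^n),
$$
*where $C$ depends only on $r,T,\theta$ and the fixed parameters.*

*Proof.* Write the first equation of (4) as $Q_{i+1}=Q_i+\varepsilon F_i(Q_i,v_i,\varepsilon)$. The derivatives of $F_i$ of each order are uniformly bounded on $\mathcal B$, and so are $Q_i$ and $v_i$ themselves. Suppose the $C^{k-1}$ norms of $Q_i,v_i$ are uniformly bounded. The chain rule and the linearity of $g$ give
$$
\|Q_{i+1}\|_k\le\|Q_i\|_k+C\varepsilon(1+\|Q_i\|_k+\|v_i\|_k),\qquad
\|v_i\|_k\le C\big(1+\max_{j\le i}\|Q_j\|_k\big).
$$
Gronwall's inequality bounds the $C^k$ norms for $i\le N$. By induction, the $C^r$ norms are bounded, and $\|Q_{i+1}-Q_i\|_r\le C\varepsilon$. The same bounds hold for $\Psi_{\varepsilon i}$.

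Since $X_{i+1}=\beta X_i+s(R_i^T+R_{i+1}^T)$, we have
$$
w_{i+1}=\beta w_i+(sR_{i+1}^T-X_{i+1})\big(g(Q_{i+1})-g(Q_i)\big).
$$
This proves the estimate for $w_n$. Using it in (1) and (4) and summing, we obtain, in $C^r$,
$$
Q_n=Q_0+\varepsilon\sum_{i<n}Y_{M_i}(Q_i)+O(\varepsilon).
$$
The maps $\Psi_{\varepsilon n}$ satisfy the same equation, with $M_i$ replaced by the mean of $M(\tau)$ on $[\varepsilon i,\varepsilon(i+1)]$. Because $Y_M$ is linear in $M$ and $\Psi_{\varepsilon i}$ has increments $O(\varepsilon)$, summation by parts replaces these means by $M_i$ at a cost $O(\eta)$. Finally, $Y_M(Q)$ is polynomial in $Q$, and hence Lipschitz on bounded subsets of $C^r$. Subtracting the two equations and applying Gronwall's inequality completes the proof. ∎

### 3.2. Effective gains of periodic motions

**Proposition 1.** *If $\theta\ge2.6\gamma_0$, every real $3\times3$ matrix is a nonnegative linear combination of effective gains of periodic motions of speed at most $\theta$.*

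*Proof.* We compute two motions and then use symmetry.

**Case-1: Steady spin.** Let the body turn about $e_3$ through an angle $\phi$ per sample, where $0<\phi<\gamma_0$ and $\phi/\pi$ is rational. By (7), $\bar M$ fixes $e_3$ and acts on the perpendicular plane as the complex number
$$
\frac{\sin\phi}{\phi}\,\frac{1-\beta}{e^{-\mathrm i\phi}-\beta}.
$$
This number is not real and has modulus less than one. So $\bar M$ has a nonzero skew part and a nonzero symmetric traceless part.

**Case-2: Coning.** For $0<\gamma\le\pi/3$, take
$$
R_i=A^iB^i,\qquad A=e^{2\gamma e_1},\qquad B=e^{\gamma e_2}.
$$
Put $q_1=\tan\gamma$, $q_2=\tan(\gamma/2)$ and $q=(q_1,q_2,q_1q_2)$. Quaternion multiplication gives $AB=e^{a_0}$, where
$$
a_0=\phi\,q/|q|,\qquad \cos(\phi/2)=\cos\gamma\cos(\gamma/2),\qquad 0<\phi<\pi.
$$
The kinematics hold with $a_i=B^{-i}a_0$ and $\Omega_i=B^{-i}\Omega_0$, where
$$
h\Omega_0=\frac{\phi}{|q|}\big(q_1(1+q_2^2),\,q_2,\,0\big).
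$$
Convexity of $\cos\sqrt x$ on $[0,\pi^2]$ gives
$$
\cos\tfrac\phi2=\tfrac12\big(\cos\tfrac{3\gamma}2+\cos\tfrac\gamma2\big)\ge\cos\tfrac{\sqrt5\,\gamma}2 .
$$
The speed is therefore at most $\phi/\cos(\gamma/2)\le\sqrt{20/3}\,\gamma<2.6\gamma$.

For this motion, $\operatorname{tr}M_i=\sum_kc_k\operatorname{tr}(J(a_0)B^kA^k)$ for every $i$. With $\rho=\tan(\phi/2)/(\phi/2)>1$, we have
$$
J(a_0)=\frac\rho2(I+AB)-(\rho-1)\frac{qq^T}{|q|^2}.
$$
Writing $\tau_k=(k+\frac12)\gamma$, we also have
$$
\begin{aligned}
\operatorname{tr}(B^kA^k)&=\tfrac32\cos k\gamma+\cos2k\gamma+\tfrac12\cos3k\gamma,\\
A^kq&=\Big(q_1,\ \frac{q_2\cos2\tau_k}{\cos\gamma},\ \frac{q_2\sin2\tau_k}{\cos\gamma}\Big),\\
B^{-k}q&=\Big(\frac{q_1\cos\tau_k}{\cos(\gamma/2)},\ q_2,\ \frac{q_1\sin\tau_k}{\cos(\gamma/2)}\Big).
\end{aligned}
$$
Since $\operatorname{tr}(AB\,B^kA^k)=\operatorname{tr}(B^{k+1}A^{k+1})$, it follows that
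$$
\operatorname{tr}(J(a_0)B^kA^k)=b_1\cos\tau_k+b_2\cos2\tau_k+b_3\cos3\tau_k .
$$
The coefficients do not depend on $k$, and
$$
\begin{aligned}
b_2&=\rho\cos\gamma-\frac{(\rho-1)q_2^2}{|q|^2\cos\gamma}\ge\cos\gamma>0,\\
b_3&=\frac\rho2\cos\frac{3\gamma}2+\frac{(\rho-1)q_1q_2}{2|q|^2\cos\gamma\cos(\gamma/2)}>0.
\end{aligned}
$$
The first inequality uses $|q|^2\ge q_2^2/\cos^2\gamma$. By (7),
$$
P(x):=\sum_kc_k\cos\big((k+\tfrac12)x\big)=\frac{2s\cos(x/2)(\cos x-\beta)}{|1-\beta e^{\mathrm ix}|^2}.
$$
Thus $\operatorname{tr}M_i=b_1P(\gamma)+b_2P(2\gamma)+b_3P(3\gamma)$. At $\gamma=\gamma_0$, the first term vanishes, the second is negative and the third is nonpositive. The trace stays negative when $\gamma$ is a nearby rational multiple of $\pi$ with $\gamma\le\gamma_0$. This gives a periodic motion with $\operatorname{tr}\bar M<0$.

Now let $\mathcal C$ be the convex cone generated by the effective gains. Replacing $R_i$ by $GR_i$, for a fixed rotation $G$, replaces $\bar M$ by $G\bar MG^T$. Hence $\mathcal C$ is invariant under conjugation by rotations. Summing over the 24 rotations of a cube gives
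$$
\sum_GGMG^T=8(\operatorname{tr}M)I. \tag{8}
$$
The body at rest and Case-2 therefore give $\pm I\in\mathcal C$. Equation (8) then shows that $-M\in\mathcal C$ whenever $M\in\mathcal C$, so $\mathcal C$ is an invariant subspace. The scalar, skew and symmetric traceless matrices are inequivalent irreducible representations of $\mathrm{SO}(3)$. By Case-1, $\mathcal C$ contains the last two as well as the first. ∎

## 4. The Lie algebra generated by the gradient of Wahba's cost

Let $\mathcal A$ be the ring of real polynomial functions on $\mathrm{SO}(3)$, which is an integral domain. Let $\mathfrak X=\bigoplus_b\mathcal AL_b$ be the space of polynomial vector fields. The divergence of a field at one of its zeros is the trace of its linearization.

**Proposition 2.** *The real Lie algebra $\mathfrak g$ generated by the nine fields $g_aL_b$ consists exactly of the fields $Y\in\mathfrak X$ satisfying*
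$$
Y(Q^j)=0\quad(j=0,1,2,3),\qquad \sum_{j=0}^3\operatorname{div}Y(Q^j)=0. \tag{9}
$$

*Proof.* The generators satisfy (9) by (2). Brackets preserve (9), because a commutator of matrices has trace zero. We prove the reverse inclusion in three steps.

**Step 1: Fields along one axis.** Put $L=L_3$, and let $p=(Q_{31},Q_{32},Q_{33})$. The kernel $\mathcal O_3$ of $L$ in $\mathcal A$ consists of the polynomials in $p$. Indeed, $\zeta_j=Q_{1j}+\mathrm iQ_{2j}$ satisfies $L\zeta_j=\mathrm i\zeta_j$, and each $\zeta_j\bar\zeta_k$ is a polynomial in $p$ by the orthogonality and cofactor relations.

Let $\mathcal S=\{f\in\mathcal A:L^3f=-Lf\}$. It contains $1$ and all entries of $Q$. Along an orbit of $L$, each $f\in\mathcal S$ has the form $\alpha_0+\alpha_1\cos t+\alpha_2\sin t$. Define
$$
\begin{aligned}
\{f_1,f_2\}&=f_1Lf_2-f_2Lf_1,\\
\kappa(f_1,f_2)&=Lf_1\,Lf_2+L^2f_1\,L^2f_2-(f_1+L^2f_1)(f_2+L^2f_2).
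\end{aligned}
$$
Then $\mathcal S$ is closed under this bracket, and $[f_1L,f_2L]=\{f_1,f_2\}L$. Also $\kappa(f,f)=\alpha_1^2+\alpha_2^2-\alpha_0^2$, so $\kappa$ takes values in $\mathcal O_3$.

A check on the basis $1,\cos t,\sin t$ shows that $\kappa(f_1,\{f_2,f_3\})$ is minus the determinant of the three coefficient vectors, and that
$$
\{f_1,\{f_2,f_3\}\}=\kappa(f_1,f_2)f_3-\kappa(f_1,f_3)f_2.
$$
Applying this identity twice gives
$$
\kappa(f,f)\{f_1,f_2\}=\{f,\{f,\{f_1,f_2\}\}\}-\{\{f,f_1\},\{f,f_2\}\}. \tag{10}
$$

Let $\mathfrak s\subset\mathcal S$ be the real Lie algebra generated by $g_1,g_2,g_3$, so that $\mathfrak sL\subset\mathfrak g$. By (10) and polarization, its derived algebra $\mathfrak s'$ is a module over the unital algebra $\mathcal R$ generated by the functions $\kappa_{ab}=\kappa(g_a,g_b)$. From
$$
\begin{aligned}
Lg&=(-d_3Q_{13},\,-d_3Q_{23},\,d_1Q_{11}+d_2Q_{22}),\\
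L^2g&=(d_3Q_{23},\,-d_3Q_{13},\,d_2Q_{12}-d_1Q_{21}),\\
g+L^2g&=(d_2p_2,\,-d_1p_1,\,0),
\end{aligned}
$$
we obtain
$$
\begin{aligned}
\kappa_{11}&=d_3^2(p_1^2+p_2^2)-d_2^2p_2^2, &\quad \kappa_{12}&=d_1d_2p_1p_2,\\
\kappa_{22}&=d_3^2(p_1^2+p_2^2)-d_1^2p_1^2, & \kappa_{13}&=d_3p_1(d_1p_3+d_2),\\
\kappa_{33}&=d_1^2(1-p_1^2)+d_2^2(1-p_2^2)+2d_1d_2p_3, & \kappa_{23}&=d_3p_2(d_2p_3+d_1).
\end{aligned}
$$
As linear forms in $(p_1^2,p_2^2)$, the functions $\kappa_{11},\kappa_{22}$ have determinant
$$
d_3^2(d_1^2+d_2^2)-d_1^2d_2^2>0. \tag{11}
$$
Hence $\mathcal R$ contains $p_1^2$, $p_2^2$, $p_1p_2$ and $p_3$, and so $\mathcal O_3=\mathcal R+\mathcal Rp_1+\mathcal Rp_2$. The formulas for $\kappa_{13}$ and $\kappa_{23}$ now give
$$
\chi\,\mathcal O_3\subset\mathcal R,\qquad \chi=(d_1p_3+d_2)(d_2p_3+d_1).
$$

The determinant formula yields
$$
\Delta:=\kappa(g_1,\{g_2,g_3\})=d_2p_2\kappa_{13}-d_1p_1\kappa_{23}=d_3(d_2^2-d_1^2)p_1p_2 .
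$$
For every $f\in\mathcal S$,
$$
\Delta f=\kappa(f,g_1)\{g_2,g_3\}+\kappa(f,g_2)\{g_3,g_1\}+\kappa(f,g_3)\{g_1,g_2\}.
$$
To verify this, pair both sides with each $g_a$. These functions form a basis on every orbit where $\Delta\ne0$, and such orbits are dense. Multiplying by $\chi$, we conclude that $\chi\Delta\,\mathcal S\subset\mathfrak s'$. With $F_3=\chi\Delta\ne0$, this gives
$$
F_3\,u\,f\,L_3\in\mathfrak g\quad\text{if }u\in\mathcal O_3\text{ and }f\text{ is }1\text{ or an entry of }Q. \tag{12}
$$

A cyclic permutation of the indices proves the same statement for $L_2$, with a nonzero polynomial $F_2$ and the ring $\mathcal O_2$ of polynomials in the second row. In that case (11) becomes $d_2^2(d_3^2+d_1^2)-d_3^2d_1^2$, which is again positive.

**Step 2: Fields vanishing to high order on $C_Q$.** Following [10], we use the identity
$$
[Y,fZ]-[fY,Z]=(Yf)Z+(Zf)Y.
$$
Take $Y=F_3uL_3$ and $Z=F_2u'L_2$, with $u\in\mathcal O_3$ and $u'\in\mathcal O_2$. Choose first $f=Q_{21}$ and then $f=Q_{31}$. By (12), both $Fuu'L_2$ and $Fuu'L_3$ belong to $\mathfrak g$, where $F=F_2F_3Q_{11}$.

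The products $uu'$ span $\mathcal A$, because the first row of $Q$ is the cross product of the other two. Thus $F\mathcal AL_2+F\mathcal AL_3\subset\mathfrak g$. Modulo this subspace, $[FL_3,fFL_2]=fF^2L_1$ for all $f\in\mathcal A$. The ideal
$$
\mathcal I=\{f\in\mathcal A:f\mathfrak X\subset\mathfrak g\}
$$
therefore contains $F^2\ne0$. It is stable under every $Y\in\mathfrak g$, since $(Yf)Z=[Y,fZ]-f[Y,Z]$.

Suppose $Q\in\mathrm{SO}(3,\mathbb C)$ is a common zero of $\mathcal I$ with $g_a(Q)\neq0$ for some $a$. Choose $f\in\mathcal I$ with the least order of vanishing at $Q$. This order is positive, and it is finite because the group is connected. For some $b$, the function $g_aL_bf\in\mathcal I$ has smaller order, which is a contradiction.

All common complex zeros of $\mathcal I$ thus lie in $C_Q$. By the Nullstellensatz, $\mathcal I$ contains a power of the ideal of $C_Q$. Hence there is $n_0$ such that $\mathfrak g$ contains every polynomial field vanishing to order $n_0$ at the four points.

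**Step 3: Taylor coefficients on $C_Q$.** Use the coordinates $Q=e^xQ^j$, and write $Q^jK=\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3)$. The linear part of $g_aL_b$ is $\lambda_ax_a\partial_b$, where $\lambda_1=\sigma_2+\sigma_3$ and cyclically. Regard $\sigma_a$ and $\lambda_a$ as vectors in $\mathbb R^4$ indexed by $j$, with componentwise multiplication.

The components $\pm d_2\pm d_3$ of $\lambda_1$ are distinct and nonzero, and the same holds for $\lambda_2$ and $\lambda_3$. So the positive powers of each $\lambda_a$ span $\mathbb R^4$. For $a\ne b$,
$$
[\lambda_ax_a\partial_a,\ \lambda_a^kx_a\partial_b]=\lambda_a^{k+1}x_a\partial_b .
$$
The linear parts of $\mathfrak g$ therefore include $\mathfrak{sl}_3(\mathbb R)^4$. The traces of the fields $g_aL_a$ are the vectors $\lambda_a$. These span the same space as the three orthogonal vectors $\sigma_a$, namely the hyperplane of vectors with sum zero. Thus every linear part allowed by (9) occurs.

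Let $\mathcal H_n$ be the space of homogeneous polynomial fields of degree $n\ge2$ on $\mathbb R^3$. Under $\mathfrak{sl}_3$, it is the sum of two inequivalent nontrivial irreducible representations [7, §13]. They are the divergence-free fields and the radial fields $f(x)\sum_ax_a\partial_a$. Consequently, $\mathcal H_n^4$ is a sum of eight inequivalent irreducible representations of $\mathfrak{sl}_3^4$. It is generated by any element whose four components are each neither radial nor divergence-free.

Let $\mathcal G_n\subset\mathcal H_n^4$ consist of the degree-$n$ terms of those fields in $\mathfrak g$ that vanish to order $n$ on $C_Q$. It is an $\mathfrak{sl}_3^4$-submodule, and $[\mathcal G_2,\mathcal G_n]\subset\mathcal G_{n+1}$. The field
$$
[g_1L_3,g_1L_2]=g_1(g_1L_1+H_{13}L_2-H_{12}L_3)
$$
has, at each of the four points, the leading term
$$
\lambda_1x_1(\lambda_1x_1\partial_1-\sigma_3x_2\partial_2-\sigma_2x_3\partial_3).
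$$
This is not radial, since $\sigma_2\ne\sigma_3$, and its divergence is $\lambda_1^2x_1\ne0$. Hence $\mathcal G_2=\mathcal H_2^4$. For $n\ge2$, the bracket
$$
[x_2^2\partial_1,\,x_1^n\partial_1]=nx_2^2x_1^{n-1}\partial_1
$$
is also neither radial nor divergence-free. By induction, $\mathcal G_n=\mathcal H_n^4$ for every $n\ge2$.

Given $Y\in\mathfrak X$ satisfying (9), we can now subtract elements of $\mathfrak g$ until the remainder vanishes to order $n_0$ on $C_Q$. By Step 2, that remainder belongs to $\mathfrak g$. ∎

Polynomial fields are $C^\infty$-dense among smooth fields, and (9) consists of finitely many continuous linear conditions. It follows that $\mathfrak g$ is dense in the space of all smooth fields satisfying (9).

## 5. Universality of the filter

**Theorem 5.1.** *Consider the noise-free filter (3), with $K$ constant and positive definite with distinct eigenvalues, and $0<l\le m/3$. Let*
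$$
\theta\ge2.6\arccos\frac{m-l}{m+l}.
$$
*An isotopy of $\mathrm{SO}(3)$ is realizable at speed $\theta$ if and only if it is admissible.*

*Proof.* Suppose first that the isotopy is realizable. Apply Lemma 3.1 with $M(\tau)=M_i$ on $[\varepsilon i,\varepsilon(i+1))$, so that $\eta=0$. Then $\|\Phi_{t_i}-\Psi_{\varepsilon i}\|_1\le\delta+C\varepsilon$. Every $Y_M$ satisfies (9), so every $\Psi_\tau$ satisfies (6) by Liouville's formula. Every $t$ is within $\delta$ of some $t_i$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves admissibility.

For the converse, call a path $(\Psi_\tau)_{0\le\tau\le T_0}$ *elementary* if it is the flow of $Y_{M(\tau)}$, where $M(\tau)$ is piecewise constant and each value is the effective gain of a periodic motion of speed at most $\theta$. Call a continuous path of diffeomorphisms $(\Phi_t)$ *trackable* if, for all $r$ and $\delta$, there are an elementary path and a continuous nondecreasing surjection $t(\tau)$ between the parameter intervals with
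$$
\sup_\tau\|\Psi_\tau-\Phi_{t(\tau)}\|_r<\delta .
$$
Trackability is preserved by concatenation, by changes of time, and by limits that are uniform in every $C^r$ norm.

Let $\mathcal T$ be the set of smooth fields whose flows on finite time intervals are trackable. We use two standard product formulas:

- Running $Y$ and $Z$ for time $1/n$ each, and repeating $n$ times, approximates the unit-time flow of $Y+Z$.
- Running $Y,Z,-Y,-Z$ for time $1/n$ each, and repeating $n^2$ times, approximates the unit-time flow of $[Y,Z]$.

The errors per cycle are $O(n^{-2})$ and $O(n^{-3})$, respectively, and the displacement within a cycle is $O(n^{-1})$, in every $C^r$ norm. The Gronwall argument of Lemma 3.1 therefore gives convergence along the whole path.

Thus $\mathcal T$ is a closed convex cone, and $\mathcal T\cap(-\mathcal T)$ is a closed Lie algebra. By Proposition 1, it contains every $Y_M$. By Proposition 2, it contains every smooth field satisfying (9). The generator of an admissible isotopy satisfies (9) at each time. Freezing it on short time intervals shows that every admissible isotopy is trackable.

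It remains to implement an elementary path by a single periodic motion. Suppose its $j$-th piece has duration $T_j$ and comes from a motion of period $N_j$. Run that motion for $\lfloor T_j/(\varepsilon N_j)\rfloor$ periods. Join consecutive pieces, and the last to the first, by transitions independent of $\varepsilon$.

Such transitions exist. The velocity sequence $\Omega,0,\xi,\dots,\xi,0,\Omega'$, with $n$ copies of $\xi$, produces the rotation $e^{h\Omega/2}e^{nh\xi}e^{h\Omega'/2}$. For $n\ge\pi/\theta$, this can be any rotation while $h|\xi|\le\theta$.

The resulting motion has period $N=T_0/\varepsilon+O(1)$. At the $k$-th step of a piece, its matrix $M_i$ differs by $O(\beta^k)$ from that of the constituent periodic motion. Extending $M(\tau)$ by zero beyond $T_0$, we may therefore apply Lemma 3.1 with $\eta=O(\varepsilon)$. Choose $t_i=t(\min\{\varepsilon i,T_0\})$ for $i<N$, and $t_N=1$. For all small $\varepsilon$, this gives (5) with $T=T_0+1$. ∎

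A speed of order $\gamma_0$ is necessary for this conclusion.

**Proposition 3.** *If $\theta\le\gamma_0$, every isotopy realizable at speed $\theta$ has $\det D\Phi_1(I)\le1$. In particular, the flow of $Y_{-I}$ is admissible but is not realizable at that speed.*

*Proof.* For the flow used in the first paragraph of the preceding proof,
$$
\det D\Psi_{\varepsilon N}(I)=\exp\big(-\varepsilon N\operatorname{tr}(\bar MH(I))\big).
$$
Since $H(I)$ is positive diagonal, it suffices to show that $\xi^T\bar M\xi\ge0$ for every $\xi$.

Put $u_i=R_i^T\xi$ and $z_i=X_i\xi-2su_i$. For a fixed $i$, write
$$
u^\pm=\tfrac12(u_{i+1}\pm u_i),\quad \bar u=J(a_i)^Tu_i,\quad y=X_i\xi+u^-,\quad G=s|u_i|^2-|u^-|^2.
$$
Both $u^+$ and $\bar u$ are perpendicular to $u^-$, and $z_{i+1}=\beta X_i\xi-2su^-$. Expansion gives
$$
\frac{|z_{i+1}|^2-|z_i|^2}{4s}=u^+\cdot y-(1-s)|y|^2-G,\qquad \xi^TM_i\xi=\bar u\cdot y.
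$$

Let $\alpha=\gamma_0/2$, so that $s=\sin^2\alpha$, and let $\nu=\alpha\cot\alpha$. For $0\le x\le\alpha$, monotonicity of $x\cot x$ and $\sin x/x$ gives
$$
0\le\cos x-\nu\frac{\sin x}x\le\cos x-\cos\alpha\le\sqrt{s-\sin^2x}.
$$
Apply this with $x=0$ to the component of $u_i$ along $a_i$, and with $x=|a_i|/2$ to the perpendicular component. The result is $|u^+-\nu\bar u|^2\le G$. Hence
$$
\nu\,\xi^TM_i\xi-\frac{|z_{i+1}|^2-|z_i|^2}{4s}\ge(1-s)|y|^2-\sqrt G\,|y|+G\ge0 .
$$
Summing over a period proves the claim. ∎

**Remark 1.** The speed $2.6\gamma_0$ is less than a half turn per sample, and is at most $5.2\sqrt{l/m}$. The simulations in [5] use $l/m=1/5$, for which it is about $2.19$ radians per sample, or $219$ rad/s when $h=0.01$ s. Those simulations start at about $0.16$ rad/s, so Theorem 5.1 concerns a very different range of speeds.

## 6. Attractors of the exact filter

Assume the hypotheses of Theorem 5.1, and realize an admissible isotopy as in its proof. Write the period map $\mathcal P$ in the coordinates $(Q,w)$, where $w=v-X_0g(Q)$. Since $X_N=X_0$ and $N\to\infty$ as $k_p\to0$, Lemma 3.1 gives the following. For any prescribed $C^r$ accuracy and all sufficiently small $k_p$, the motion can be chosen so that $\mathcal P$ approximates
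$$
\mathcal P_0(Q,w)=(\Phi_1(Q),0)\quad\text{on}\quad \mathcal N=\mathrm{SO}(3)\times\{|w|\le d\} \tag{13}
$$
to that accuracy. Moreover, $\mathcal N\subset\mathcal B$ and $\mathcal P(\mathcal B)\subset\mathcal N$. Every orbit of $\mathcal P$ therefore enters $\mathcal N$ and stays there.

### 6.1. Almost global convergence to a prescribed error

**Theorem 6.1.** *Under the hypotheses of Theorem 5.1, let $Q^*\in\mathrm{SO}(3)$ and $\delta>0$. For every sufficiently small $k_p>0$, there is a periodic motion of speed at most $\theta$ for which the error equations have an exponentially stable periodic solution with*
$$
|Q_i-Q^*|<\delta\quad\text{for all }i.
$$
*Its domain of attraction is open, dense and of full measure in $\mathrm{SO}(3)\times\mathbb R^3$. If $Q^*\in C_Q$, this solution is exactly the equilibrium $(Q,\omega)=(Q^*,0)$.*

*Proof.* Modify $\mathcal U$ by creating a cancelling pair of critical points of indices one and two [14, Lemma 8.2]. The resulting Morse function has one minimum and four saddles. After composition with a diffeomorphism, we obtain a Morse function $f$ whose only local minimum is $Q^*$, and for which every point of $C_Q\setminus\{Q^*\}$ is a saddle.

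At a saddle, the trace of the Hessian takes every real value as the Riemannian metric varies. Choose a metric for which these traces, taken over $C_Q$, sum to zero. The flow $\Phi_t$ of $-\nabla f$ is then admissible.

The map $\mathcal P_0$ has finitely many fixed points $x_j$, all hyperbolic. Only $(Q^*,0)$ is a sink. For $V=f(Q)+|w|^2$,
$$
V\circ\mathcal P_0-V=-\int_0^1|\nabla f(\Phi_t(Q))|^2\,dt-|w|^2 .
$$
This function has a nondegenerate maximum with value zero at each $x_j$, and is negative elsewhere.

Take $\mathcal P$ sufficiently close to $\mathcal P_0$ in $C^2$. Each $x_j$ continues to a unique nearby hyperbolic fixed point $\tilde x_j$ of the same type. Choose a diffeomorphism $\psi$, close to the identity in $C^2$, with $\psi(\tilde x_j)=x_j$, and put $\tilde V=V\circ\psi$.

The function $\tilde V\circ\mathcal P-\tilde V$ vanishes, together with its differential, at each $\tilde x_j$. By $C^2$ closeness, it is strictly concave on fixed coordinate balls about the $x_j$ and negative on the rest of $\mathcal N$. It is therefore negative except at the $\tilde x_j$. Every orbit accumulates only on these finitely many fixed points, and hence converges to one of them.

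The local stable manifolds of the fixed points other than the sink have positive codimension. Their iterated preimages have measure zero, because $\mathcal P$ is a diffeomorphism. So the basin of the sink, which is open, has full measure and is dense.

Every $\Phi_t$ fixes $Q^*$. Taking the accuracy in (5) small enough therefore keeps the corresponding periodic solution within $\delta$ of $Q^*$ at every step. If $Q^*\in C_Q$, then $(Q^*,0)$ is an equilibrium of (4), and it is the sink by local uniqueness. ∎

In particular, a filter with perfect measurements can converge from almost every initial state to the *maximum* of Wahba's cost. The stability statement of [5, Theorem 5.1] thus requires a restriction on the motion when it is applied to the exact recursion.

### 6.2. Invariant manifolds and chaotic errors

**Theorem 6.2.** *Under the hypotheses of Theorem 5.1, let $(\Phi_t)$ be admissible, $r\ge1$ and $\delta>0$. For every sufficiently small $k_p>0$, there is a periodic motion of speed at most $\theta$ whose period map has an invariant $C^r$ graph over $\mathrm{SO}(3)$ that attracts every orbit. The induced map on $\mathrm{SO}(3)$ is $\delta$-close to $\Phi_1$ in $C^r$.*

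*In particular, for every sufficiently small $k_p$, some periodic motion of speed at most $\theta$ produces a hyperbolic attractor of positive topological entropy.*

*Proof.* Arrange that the approximation (13) has accuracy $\eta$ in $C^{r+1}$. Let $u:\mathrm{SO}(3)\to\mathbb R^3$ have $C^{r+1}$ norm at most $d$. The first component of $\mathcal P(Q,u(Q))$ is $O(\eta)$-close to $\Phi_1$, so it is a diffeomorphism for small $\eta$. Thus $\mathcal P$ maps the graph of $u$ onto the graph of a function $\Gamma u$, whose $C^{r+1}$ norm is $O(\eta)$.

If $(Q',w')=\mathcal P(Q,w)$ with $(Q,w)\in\mathcal N$, comparison with $\mathcal P(Q,u(Q))$ gives
$$
|w'-(\Gamma u)(Q')|\le C\eta\,|w-u(Q)|. \tag{14}
$$
For small $\eta$, the map $\Gamma$ is therefore a contraction in $C^0$. Its iterates are bounded in $C^{r+1}$, so they converge in $C^r$ to an invariant graph. By (14), this graph attracts every orbit. The induced map is $O(\eta)$-close to $\Phi_1$.

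For the last assertion, take an orientation-preserving embedding of a closed disc into its interior that has a Plykin attractor [16]. Such an attractor is hyperbolic and has positive entropy. Form the product with a linear contraction of an interval. By the disc theorem [8, Chapter 8], this embedding of a solid cylinder extends to the endpoint of an isotopy supported in a coordinate ball disjoint from $C_Q$. That isotopy is admissible. Hyperbolic attractors persist, up to topological conjugacy, under $C^1$ perturbations [11, Chapter 18]. The attractor therefore persists on the invariant graph, and (14) supplies strong contraction in the remaining directions. ∎

**Remark 2.** The dependence on the motion can be removed by transporting the filter state, in line with the invariant designs of [18]. Let $\omega_i^+$ denote the right side of the first equation of (3), and use instead
$$
\hat R_{i+1}=\hat R_i\,e^{-\frac h2(\omega_i+\omega_i^+)}e^{a_i},\qquad \omega_{i+1}=e^{-a_i}\omega_i^+ .
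$$
Substitution shows that, for every motion, $(Q_i,R_i\omega_i)$ then obeys the error equations of a body at rest.

## 7. Conclusion

We have characterized the error dynamics that periodic body motion can impose on the explicit multi-rate variational attitude filter with exact measurements. The characterization holds at small correction gain, for $l\le m/3$, periods $O(1/k_p)$, and a speed bound of at least $2.6\gamma_0$. The motion can then imitate exactly those isotopies that fix the four critical points of Wahba's cost and preserve the product of the Jacobians there. This yields almost global convergence to a neighborhood of any chosen error, as well as strange attractors.

The motions depend on $k_p$, and the proofs give no numerical value for how small $k_p$ must be. Two questions remain open. The first is the exact speed, between $\gamma_0$ and $2.6\gamma_0$, at which every admissible isotopy becomes realizable. The second is whether the Jacobian constraint survives over periods much longer than $1/k_p$.
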